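\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\Decode}{\mathsf{Decode}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{Iterative Thresholding Learns One-Hidden-Layer Networks under\\ Strong $\eps$-Contamination, with Error Independent of the Width}
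\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We recover the weights of a one-hidden-layer network
\[
y=\sum_{j=1}^k a_j\,\sigma(w_j\cdot x)+\xi,\qquad a_j\in\{\pm1\},\quad \xi\sim\gN(0,\nu^2),
\]
after an adversary has replaced an $\eps$-fraction of the pairs $(x,y)$. For one neuron and corrupted covariates of bounded norm, Rathnashyam and Gittens gave the rate $\nu\sqrt{\eps\log(1/\eps)}$. They left open both the case of several neurons and the minimax rate.

We answer both questions for Gaussian covariates and well-conditioned ReLU, leaky-ReLU and sigmoid networks, including random networks of any polynomial width. A polynomial-time thresholding algorithm recovers the \emph{whole weight matrix}, up to signs and order, with Frobenius error $\nu\eps\,\mathrm{polylog}(1/\eps)$. Neither this error nor the tolerated value of $\eps$ depends on the width, the dimension or the size of the outliers. The covariance may be unknown. For standard Gaussian covariates we show that the minimax error is $\Theta(\nu\eps)$ at every width. For one neuron we also treat sub-Gaussian covariates: we remove the norm bound on the outliers, and obtain error $O(\nu\eps\log(1/\eps))$ when the second-moment matrix is known.
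\end{abstract}

\section{Introduction}
Means, covariances and linear models can be estimated efficiently when a constant fraction of the data is arbitrary, with errors that do not grow with the dimension \cite{dkklms,dkos,pjl}. For a neural network there is a second size parameter, the width. This paper shows that the error need not grow with the width either. We use the following standard model.

\begin{definition}[Strong $\eps$-Contamination Model]
Clean pairs $(x_i^\circ,y_i^\circ)$, $i\in[N]$, are drawn independently. After seeing them, an adversary picks $Q\subset[N]$ with $|Q|\le\eps N$ and overwrites the pairs indexed by $Q$. The learner receives the resulting pairs $(x_i,y_i)$. We write $P=[N]\setminus Q$.
\end{definition}

Iterative thresholding updates the current model using only the samples that it fits best. It was analyzed for linear and generalized linear models in \cite{bhatia,shen,awasthi}. Rathnashyam and Gittens \cite{rg} carried the analysis over to a single non-linear neuron.

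\begin{theorem}[Theorem 12 in \cite{rg}, abridged]\label{thm:rg}
Let $y=\sigma(w^*\cdot x)+\xi$, where $x$ is bounded and sub-Gaussian with second-moment matrix $\Sigma$, and $\gamma\le\sigma'\le1$ on the relevant range. Let $B$ bound the squared norms of the corrupted covariates. For $\eps$ small in terms of $B,\gamma,\Sigma$ and $N=\Omega((d+\log(1/\delta))/\eps^2)$, thresholded gradient descent reaches, with probability $1-\delta$, the error
\[
O\Big(\gamma^{-2}\lambda_{\min}^{-1}(\Sigma)\big(\eps\sqrt{B\log(1/\eps)}+\nu\lambda_{\max}(\Sigma)\sqrt{\eps\log(1/\eps)}\big)\Big).
\]
\end{theorem}

They give similar bounds for leaky-ReLU and ReLU neurons. An outlier as long as a typical isotropic sample has $B\approx d$, so the admissible $\eps$ shrinks with the dimension. For Gaussian covariates, Das, Chatterjee and Batra \cite{dcb} have since obtained a dimension-free bound.

\begin{theorem}[Theorem 1.1 in \cite{dcb}, informal]\label{thm:dcb}
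Let $x\sim\gN(0,I)$ and $\norm{w^*}=1$. Let the link be twice differentiable and satisfy the two curvature conditions of \cite{dcb}, and let the noise have variance $\nu^2$ and bounded fourth moment. For $\eps$ below a constant, a near-linear time algorithm has error $O(\nu\sqrt\eps)$.
\end{theorem}

Both theorems concern one neuron and have a square-root rate. With $k$ neurons a new difficulty appears. The labels fluctuate on the scale $\sqrt k$, so a robust estimate of a label-weighted moment is only accurate to about $\eps\sqrt k$. This error may be concentrated on one neuron. Initializing from moments and then arguing locally therefore requires $\eps\lesssim1/\sqrt k$. We give a global argument, in which early iterates may miss many neurons and the error still halves in every round.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, extends Theorem~\ref{thm:rg} from one neuron to networks with output weights of both signs, under Gaussian covariates. It removes $B$ and lowers the rate from about $\nu\sqrt\eps$ to about $\nu\eps$. Thus, for small $\eps$, the error of all $k$ neurons together is below the earlier bounds for one. Corollary~\ref{cor:cov} allows an unknown covariance. Theorem~\ref{thm:minimax} shows that the minimax rate is $\Theta(\nu\eps)$, so only logarithmic factors are lost. These results address the first two open problems in \cite[Section 4]{rg}. We know of no earlier published polynomial-time guarantee for such networks under strong contamination at a level independent of the width.

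As a warm-up, Theorem~\ref{thm:one} improves Theorem~\ref{thm:rg} in its own setting of one neuron and sub-Gaussian covariates. Table~\ref{tab} compares the results.

\begin{table}[htb]
\centering\small
\caption{Parameter error under strong contamination. Activation and conditioning constants are suppressed, and $N$ is large enough for sampling error to be negligible. All rows but the last are polynomial-time.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Width & Covariates & Outliers & Approximation\\\hline
\cite{rg} & 1 & sub-Gaussian & $\norm{x}^2\le B$ & $\nu\sqrt{\eps\log(1/\eps)}$ plus a term in $\eps\sqrt B$\\\hline
\cite{dcb} & 1 & $\gN(0,I)$ & arbitrary & $\nu\sqrt\eps$\\\hline
Theorem~\ref{thm:one} & 1 & sub-Gaussian & arbitrary & $\nu\sqrt{\eps\log(1/\eps)}$\\\hline
Theorem~\ref{thm:one} & 1 & sub-Gaussian, known $\Sigma$ & arbitrary & $\nu\eps\log(1/\eps)$\\\hline
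Theorem~\ref{thm:main}, Cor.~\ref{cor:cov} & $k$ & $\gN(0,\Sigma)$, unknown $\Sigma$ & arbitrary & $\nu\eps\,\mathrm{polylog}(1/\eps)$\\\hline
Theorem~\ref{thm:minimax} & $k$ & $\gN(0,I)$ & arbitrary & $\Theta(\nu\eps)$, minimax\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Paper Outline:} Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:results} states the algorithms and theorems and sketches the main argument. Complete proofs are in Appendices~\ref{app:one} and~\ref{app:net}, supported by Appendices~\ref{app:prob} and~\ref{app:tools}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical Notation and Background}
\textbf{Notation.} We assume $d\ge2$, $\eps\le1/8$, and that $\eps N$ is a positive integer. The target accuracy $\zeta$ and failure probability $\delta$ lie in $(0,1/2)$. The noise is independent of $x$. The symbol $\E_N$ is the average over the \emph{clean} sample. A set $A\subset[N]$ is \emph{small} if $|A|\le4\eps N$. Positive constants $c,C$ may change between occurrences.

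\medskip\noindent\textbf{Matrices.} We write $\norm\cdot$ for the Euclidean and spectral norms, and $\norm\cdot_F$ for the Frobenius norm of a matrix or tensor. If $U$ has columns $u_j$, then $U^{\odot n}$ has columns $u_j^{\otimes n}$.

\medskip\noindent\textbf{Probability.} We use $\norm{X}_{\psi_2}=\inf\{t:\E e^{X^2/t^2}\le2\}$. For functions, $\norm\cdot_q$ is the $L_q$ norm under $\gN(0,I)$. Let $\Pi_{<n}$ be the orthogonal projection onto polynomials of degree below $n$, and let $\Pi_{\ge n}=I-\Pi_{<n}$. Let $h_n$ be the orthonormal Hermite polynomials. The degree-$n$ Hermite space is isometric to the space of symmetric $n$-tensors, and for a unit vector $u$ the function $h_n(u\cdot x)$ corresponds to $u^{\otimes n}$. Hypercontractivity states that $\norm p_q\le q^{n/2}\norm p_2$ for $q\ge2$ and $\deg p\le n$ \cite{odonnell}.

\medskip\noindent\textbf{Computation.} Running times count real arithmetic operations. Singular value decompositions, Gaussian sampling, and evaluation and inversion of the scalar functions determined by $\sigma$ are treated as exact. Convex programs are solved to a stated tolerance by the ellipsoid method \cite{gls}.

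\subsection{Related Work}
Filtering the covariates and then running a label-robust method was developed for linear regression by Pensia, Jog and Loh \cite{pjl}, who reach $\nu\eps\sqrt{\log(1/\eps)}$ for isotropic Gaussian covariates. Awasthi et al.\ \cite{awasthi} use the same plan for generalized linear models. Our warm-up combines it with the GLMtron update of Kakade et al.\ \cite{kakade}. The comparison of retained outliers with discarded inliers comes from \cite{bhatia} and is also the central step of \cite{rg}. The algorithm of \cite{dcb} is faster than ours and covers non-monotone links and heavy-tailed noise.

Learning networks from Hermite tensors of uncorrupted data goes back to \cite{janzamin,zhong,glm}; see also \cite{atv}. Zheng \cite{zheng} recently learned positive ReLU networks in polynomial time with no conditioning assumption, allowing arbitrary labels of bounded second moment. Diakonikolas et al.\ \cite{dikr} handle adversarial labels for models that depend on few directions. In both works the covariates are clean.

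We borrow several further ideas. Filtering polynomial features to estimate low-degree moments is due to Diakonikolas, Kane and Stewart \cite{dks}. Robust estimation from residuals appears for linear regression in \cite{dkos,prasad}. Iterating with an approximate projection is familiar from compressed sensing \cite{his}. Our tensor subroutine uses the random contractions and singular value clipping of Ma, Shi and Steurer \cite{mss} and Schramm and Steurer \cite{ss}, and the whitening and power iteration of \cite{aghkt}. The minimax argument follows the pattern of \cite{yatracos,cgr}. The minimax rate for linear regression is due to Gao \cite{gao}.

\section{Iterative Thresholding for Neurons and Networks}\label{sec:results}
Both of our algorithms screen the covariates once and then threshold the residuals in every round.

\begin{definition}[Filter and Hard Thresholding Operators]
Given $\phi_1,\dots,\phi_N\in\R^D$ and $\alpha>0$, the operator $\Filter(\phi;\alpha)$ finds $\omega\in[0,1]^N$ with
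\[
\sum_i\omega_i\ge(1-\eps)N,\qquad \frac1N\sum_i\omega_i\phi_i\phi_i^\top\preceq(1+2\alpha)I,
\]
and returns $S=\{i:\omega_i\ge1/2\}$. For $r\in\R^N$, the set $\HT(r;S)$ is obtained by deleting from $S$ the $\eps N$ indices with the largest $|r_i|$.
\end{definition}

In every application the program is feasible with $\alpha$ in place of $2\alpha$, so it suffices to minimize the top eigenvalue to within $\alpha$. Points with $\norm{\phi_i}^2>2DN$ will never be clean and can be given weight zero in advance. The filter therefore runs in polynomial time however large the outliers are.

\subsection{Warm-up: One Neuron with Sub-Gaussian Covariates}
Let $y=\sigma(w^*\cdot x)+\xi$, where $\norm{w^*}\le R$ and $\sigma$ is non-decreasing and $1$-Lipschitz. We scale the covariates so that $\Sigma=\E xx^\top\preceq I$, and assume $\Sigma\succ0$ and $\norm{v\cdot x}_{\psi_2}\le L\norm{\Sigma^{1/2}v}$ for all $v$.

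For $\mu,p\in(0,1]$, call the model \emph{$(\mu,p)$-identifiable} if for every $\norm w\le R$ the inequality
\begin{equation}\label{eq:ident}
\big(\sigma(w\cdot x)-\sigma(w^*\cdot x)\big)\,(w-w^*)\cdot x\ \ge\ \mu\norm{w-w^*}^2
\end{equation}
holds on an intersection of at most five halfspaces that has probability at least $p$.

\begin{proposition}\label{prop:ident}
There are $p,c,C>0$, depending only on $L$, such that the model is $(\mu,p)$-identifiable:
\begin{enumerate}
\item[(i)] with $\mu=\gamma\lambda_{\min}(\Sigma)/4$, if $\sigma'\ge\gamma>0$ almost everywhere on $[-CR,CR]$;
\item[(ii)] with $\mu=c\lambda_{\min}(\Sigma)$, if $\sigma$ is the ReLU and $\Sigma^{-1/2}x$ is rotationally invariant.
\end{enumerate}
\end{proposition}

Case (i) covers sigmoids and the leaky ReLU. Rotational invariance also underlies the ReLU analysis of \cite{rg}.

\begin{algorithm}[htb]
\caption{Filtered Iterative Thresholding for One Neuron}\label{alg:one}
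\begin{algorithmic}[1]
\State $\alpha\gets C\sqrt{(d+\log(1/\delta))/N}$, \ $S\gets\Filter((x_i)_i;\alpha)$, \ $w^{(0)}\gets0$
\For{$t=0,\dots,T-1$}
\State $r_i\gets y_i-\sigma(w^{(t)}\cdot x_i)$ for all $i$
\State $w^{(t+1)}\gets$ projection of $w^{(t)}+\frac1{2N}\sum_{i\in\HT(r;S)}r_ix_i$ onto $\{\norm w\le R\}$
\EndFor
\State\Return $w^{(T)}$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Runtime.} After the single call to the filter, each round costs $O(Nd)$.

\begin{theorem}\label{thm:one}
Let the model be $(\mu,p)$-identifiable, and let $c,C$ depend only on $L$ and $p$. Suppose $\norm{x_i}^2\le B$ for $i\in Q$, where $B=\infty$ is allowed. Put
\[
\Lambda=\sqrt{\min\{\norm{I-\Sigma},\eps B\}\cdot\eps\log(1/\eps)}+\eps\log(1/\eps)+\sqrt{\frac{d+\log(1/\delta)}N}.
\]
If $\Lambda\le c\mu$ and $T\ge C\mu^{-1}\log(2+R/\zeta)$, then with probability at least $1-\delta$ Algorithm~\ref{alg:one} satisfies
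\[
\norm{w^{(T)}-w^*}\le\zeta+C\nu\Lambda/\mu .
\]
\end{theorem}

The algorithm does not use $B$. Since $\norm{I-\Sigma}\le1$, it attains $\nu\sqrt{\eps\log(1/\eps)}$ from $O(d/\eps)$ samples with unbounded outliers. With $O(d/\eps^2)$ samples and finite $B$, the square-root term of Theorem~\ref{thm:rg} is replaced by $\nu\eps\log(1/\eps)$. If $\Sigma$ is known, we whiten the data and get $O(\nu\eps\log(1/\eps))$ in the whitened coordinates, even for $B=\infty$. Also, $\gamma^{-2}$ becomes $\gamma^{-1}$, and the ReLU needs no random start.

\subsection{Activation Functions and Weights}
From here on $x\sim\gN(0,I)$ unless stated otherwise. For $\theta=(a_j,w_j)_{j\le k}$ let $f_\theta(x)=\sum_ja_j\sigma(w_j\cdot x)$, and let $U$ have columns $u_j=w_j/\norm{w_j}$.

\begin{definition}[Regular Network]
Let $\ell\in\{1,2,4,6,\dots\}$ and $\kappa\ge2$. The network $\theta$ is \emph{$(\ell,\kappa)$-regular} if all $a_j\in\{\pm1\}$, all $\norm{w_j}\in[1/\kappa,\kappa]$, and $U^{\odot\ell}$ has rank $k$ with singular values in $[1/\kappa,\kappa]$.
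\end{definition}

For $\ell=1$ this is the usual bound on the condition number. Larger $\ell$ permits $k\gg d$. If $k\max_{i\ne j}|u_i\cdot u_j|^\ell\le1/2$, Gershgorin's theorem gives the singular value condition with $\kappa=2$. For $k\le d^b$ independent uniform directions and any fixed even $\ell>2b$, this holds with probability tending to one.

\begin{property}\label{p1}
$\sigma$ is $1$-Lipschitz and $\sigma'$ has bounded variation.
\end{property}
\begin{property}\label{p2}
After an affine function is subtracted, $\sigma$ is even or odd. We set $m=4\ell$ in the even case and $m=4\ell+1$ in the odd case.
\end{property}
\begin{property}\label{p3}
The function $c_m(r)=\E_{Z\sim\gN(0,1)}[\sigma(rZ)h_m(Z)]$ is continuously differentiable for $r>0$. There is $C$ such that $|c_m(r)|\ge\kappa^{-C}$ and $|c_m'(r)|\ge\kappa^{-C}$ for all $\kappa\ge2$ and $r\in[1/\kappa,\kappa]$.
\end{property}

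\begin{proposition}\label{prop:act}
For every $\ell$ and $\gamma\in[0,1)$, Properties~\ref{p1}--\ref{p3} hold for $\max\{\gamma t,t\}$, for $\tanh$, for the logistic sigmoid, and for $\gamma t+(1-\gamma)\log(1+e^t)$.
\end{proposition}

These are all the non-linear activations for which \cite{rg} states results by name. In the network results we assume the three properties, and \emph{all constants depend only on $\sigma$ and $\ell$}.

By Property~\ref{p2}, replacing $(a_j,w_j)$ with $((-1)^ma_j,-w_j)$ changes $f_\theta$ only by an affine function. Such changes can vanish or cancel, so we measure the error modulo signs and permutations:
\[
\dist(\theta,\tilde\theta)^2=\min_{\pi,\ s\in\{\pm1\}^k}\ \sum_{j=1}^k\Big(\norm{w_j-s_j\tilde w_{\pi(j)}}^2+|a_j-s_j^m\tilde a_{\pi(j)}|^2\Big).
\]
This pseudometric sums over the neurons and is not normalized by $k$.

\subsection{Learning One-Hidden-Layer Networks}
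Our iterates may lack some neurons. Call $\theta$ \emph{admissible} if $\norm{U^{\odot\ell}}\le2^\ell\kappa$ and each neuron either is absent ($a_j=0$, $w_j=u_j=0$) or has $a_j=\pm1$ and $\norm{w_j}\in[1/\kappa,\kappa]$. The degree-$m$ Hermite tensor of $f_\theta$ is
\[
\cT(\theta)=\sum_ja_jc_m(\norm{w_j})\,u_j^{\otimes m}.
\]
The following subroutine turns an estimate of this tensor, however poor, into an admissible network.

\begin{lemma}[Decoder]\label{lem:decode}
There is a randomized algorithm $\Decode$, running in time $\mathrm{poly}(d^m,\log(\kappa/(\zeta\delta)))$, that maps any $m$-tensor $\widehat\cT$ to an admissible $\hat\theta$. For every $(\ell,\kappa)$-regular $\theta$ of the given width $k$, with probability at least $1-\delta$,
\[
\dist(\hat\theta,\theta)\le\kappa^C\big(\norm{\widehat\cT-\cT(\theta)}_F+\zeta\big).
\]
\end{lemma}

Let $\Phi(x)\in\R^D$, with $D=\binom{d+m}m$, list the orthonormal Hermite polynomials of degree at most $m$.

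\begin{algorithm}[htb]
\caption{Filtered Iterative Thresholding for a Network}\label{alg:net}
\begin{algorithmic}[1]
\State $S\gets\Filter((\Phi(x_i))_i;\eps)$, \ $f^{(0)}\gets0$, \ $T\gets\lceil C\log(k\kappa/\zeta)\rceil$
\For{$t=0,\dots,T-1$}
\State $r_i\gets y_i-f^{(t)}(x_i)$ for all $i$
\State $b^{(t)}\gets\E[f^{(t)}\Phi]+\frac1N\sum_{i\in\HT(r;S)}r_i\Phi(x_i)$ \Comment{thresholded gradient step}
\State $\theta^{(t+1)}\gets\Decode(\text{degree-$m$ part of }b^{(t)})$ \Comment{accuracy $\kappa^{-C}\zeta$, failure probability $\delta/(2T)$}
\State $f^{(t+1)}\gets\Pi_{<2\ell}(b^{(t)}\cdot\Phi)+\Pi_{\ge2\ell}f_{\theta^{(t+1)}}$
\EndFor
\State\Return $\theta^{(T)}$ and $f^{(T)}$
\end{algorithmic}
\end{algorithm}

Each $f^{(t)}$ is a network plus a polynomial of degree below $2\ell$, so $\E[f^{(t)}\Phi]$ is explicit. For $\ell=1$ it is a network with an affine skip connection.

\begin{theorem}[Main Theorem]\label{thm:main}
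Let $y=f_{\theta^*}(x)+\xi$, where $x\sim\gN(0,I)$, $\xi\sim\gN(0,\nu^2)$ and $\theta^*$ is $(\ell,\kappa)$-regular. Suppose
\[
\eps\le\kappa^{-C},\qquad N\ge C\,d^{m+1}\big(\eps^{-2}+\kappa^4k^2\big)\log^{m+1}(N/\delta).
\]
On an $\eps$-contaminated sample, Algorithm~\ref{alg:net} runs in time $\mathrm{poly}(N,\log(1/\zeta))$, and with probability at least $1-\delta$,
\[
\dist(\theta^{(T)},\theta^*)+\norm{f^{(T)}-f_{\theta^*}}_2\ \le\ \zeta+\kappa^C\,\nu\,\eps\log^{(m+1)/2}(1/\eps).
\]
\end{theorem}

For $\ell=1$ the rate is $\nu\eps\log^{5/2}(1/\eps)$ for ReLU networks and $\nu\eps\log^3(1/\eps)$ for sigmoid networks. If $\nu=0$, one fixed sample yields the weights to any precision, although a constant fraction of it is corrupted. For sigmoids the bound is polynomial in the weight norms, whereas $\gamma^{-2}$ in Theorem~\ref{thm:rg} is exponential in them.

\begin{proof}[Sketch]
Let $\rho_t$ be the sum of the parameter error and the $L_2$ error in round $t$. After filtering, the outliers contribute at most $\beta=O(\eps\log^m(1/\eps))$ to the second moment of the features. After thresholding, their residuals are dominated by the residuals of at most $\eps N$ clean points. Cauchy--Schwarz then gives
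\[
\norm{b^{(t)}-\E[f_{\theta^*}\Phi]}\le C\sqrt\beta\,\big(\rho_t+\nu\sqrt{\eps\log(1/\eps)}\big).
\]
The decoder converts this into parameter error, losing a factor $\kappa^C$. Parameter error controls all Hermite components of degree at least $2\ell$, with another such loss. In lower degrees the errors of different neurons can add up coherently, which is why those components are copied directly from $b^{(t)}$. Up to the decoder's tolerance,
\[
\rho_{t+1}\le\kappa^C\sqrt\beta\,\big(\rho_t+\nu\sqrt{\eps\log(1/\eps)}\big).
\]
No factor involves $k$ or $d$, and the inequality holds however large $\rho_t$ is. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsubsection{Unknown Parameters}
The algorithm does not use $\nu$, and upper bounds on $\kappa$ and on the corruption rate suffice. The covariance can be learned from the same sample. For a matrix $A$, write $A\theta=(a_j,Aw_j)_j$.

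\begin{corollary}\label{cor:cov}
Let $x\sim\gN(0,\Sigma)$ with $\Sigma\succ0$ unknown, and let $\Sigma^{1/2}\theta^*$ be $(\ell,\kappa)$-regular. Let $\eps$ and $N$ be as in Theorem~\ref{thm:main} with $\delta=1/20$, and let $N\ge d^2\eps^{-2}\,\mathrm{polylog}(d/\eps)$. A polynomial-time algorithm returns $\hat\theta$ such that, with probability at least $4/5$,
\[
\dist(\Sigma^{1/2}\hat\theta,\Sigma^{1/2}\theta^*)\le\zeta+\kappa^C\nu\eps\log^{(m+1)/2}(1/\eps).
\]
\end{corollary}

\subsection{The Minimax Rate}
\begin{theorem}\label{thm:minimax}
Consider the model of Theorem~\ref{thm:main} with known $\nu>0$ and $\eps\le\kappa^{-C}$, for any $d,k$ for which an $(\ell,\kappa)$-regular network exists.
\begin{enumerate}
\item[(i)] If $N\ge C\eps^{-2}\big(kd\log(2+k\kappa/(\nu\eps))+\log(1/\delta)\big)$, some estimator, not necessarily efficient, has $\dist(\hat\theta,\theta^*)\le\kappa^C\nu\eps$ with probability at least $1-\delta$.
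\item[(ii)] For every $N$ and every estimator there are a regular $\theta^*$ and an adversary such that $\dist(\hat\theta,\theta^*)\ge\frac12\min\{\nu\eps,1\}$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

For fixed $\kappa$, large $N$ and $\nu\eps\le1$, contamination therefore costs $\Theta(\nu\eps)$ at every width, as it does in linear regression.

\section{Discussion}
For well-conditioned networks on Gaussian inputs, width affects our sample size and running time, but not the corruption level we tolerate or the error it causes. Several questions remain. For $k>1$ we need Gaussian covariates, so only Theorem~\ref{thm:one} covers the sub-Gaussian setting of \cite{rg}. The polynomials in Theorem~\ref{thm:main} have large degrees, and its sample size is far above the $\tilde O(kd/\eps^2)$ of Theorem~\ref{thm:minimax}. We also do not know the best power of $\log(1/\eps)$ attainable in polynomial time.

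\begin{thebibliography}{99}\small
\bibitem{aghkt} A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 2014.
\bibitem{awasthi} P. Awasthi, A. Das, W. Kong, R. Sen. Trimmed maximum likelihood estimation for robust learning in generalized linear models. \emph{NeurIPS}, 2022.
\bibitem{atv} P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.
\bibitem{bhatia} K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. \emph{NeurIPS}, 2015.
\bibitem{cgr} M. Chen, C. Gao, Z. Ren. A general decision theory for Huber's $\eps$-contamination model. \emph{Electron. J. Stat.}, 2016.
\bibitem{dcb} S. Das, S. Chatterjee, J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497, 2026.
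\bibitem{dikr} I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.
\bibitem{dkklms} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. \emph{ICML}, 2017. arXiv:1703.00893.
\bibitem{dks} I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.
\bibitem{dkos} I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}, 2019.
\bibitem{gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli}, 2020.
\bibitem{glm} R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}, 2018.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
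\bibitem{his} C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{janzamin} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
\bibitem{kakade} S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem{mss} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pjl} A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.
\bibitem{prasad} A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485, 2018.
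\bibitem{rg} A. Rathnashyam, A. Gittens. Iterative thresholding for non-linear learning in the strong $\eps$-contamination model. arXiv:2409.03703, 2024.
\bibitem{ss} T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.
\bibitem{shen} Y. Shen, S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. \emph{ICML}, 2019.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\bibitem{zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\bibitem{zhong} K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.
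\end{thebibliography}

\appendix
\section{Proofs for One Neuron}\label{app:one}
We begin with a deterministic lemma that serves both algorithms.

\begin{lemma}\label{lem:step}
Let $\phi_i=\phi_i^\circ$ for $i\in P$. Suppose that, for some $\tau\ge0$,
\[
(1-\tau-\alpha)I\preceq\frac1N\sum_i\phi_i^\circ\phi_i^{\circ\top}\preceq(1+\alpha)I,\qquad
\max_{A\ \mathrm{small}}\Big\|\frac1N\sum_{i\in A}\phi_i^\circ\phi_i^{\circ\top}\Big\|\le\beta_0 .
\]
Then $S=\Filter(\phi;\alpha)$ is defined, and
\[
\beta:=\max\Big\{\beta_0,\Big\|\frac1N\sum_{i\in S\cap Q}\phi_i\phi_i^\top\Big\|\Big\}\le2(\tau+3\alpha+\beta_0).
\]
Moreover, for all $r,r^\circ\in\R^N$ that agree on $P$,
\[
\Big\|\frac1N\sum_{i\in\HT(r;S)}r_i\phi_i-\frac1N\sum_{i=1}^Nr_i^\circ\phi_i^\circ\Big\|\le2\sqrt\beta\,\max_{A\ \mathrm{small}}\Big(\frac1N\sum_{i\in A}(r_i^\circ)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The indicator of $P$ is feasible. Any feasible $\omega$ gives $|S|\ge(1-2\eps)N$. The numbers $1-\omega_i1_P(i)$ lie in $[0,1]$ and sum to at most $2\eps N$, so they form a convex combination of indicators of small sets. Hence $\frac1N\sum_P\omega_i\phi_i\phi_i^\top\succeq(1-\tau-\alpha-\beta_0)I$. Subtract this from the filter constraint and use $\omega_i\ge1/2$ on $S$ to bound $\beta$.

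Let $S'=\HT(r;S)$. The vector to be bounded is
\[
\frac1N\sum_{S'\cap Q}r_i\phi_i-\frac1N\sum_{[N]\setminus(S'\cap P)}r_i^\circ\phi_i^\circ .
\]
The second index set is small. For the first, $|S'\cap Q|\le\eps N-|(S\setminus S')\cap Q|=|(S\setminus S')\cap P|$. Every deleted residual dominates every retained one, so $\sum_{S'\cap Q}r_i^2\le\sum_{(S\setminus S')\cap P}(r_i^\circ)^2$, again a sum over a small set. Now apply $\norm{\sum r_i\phi_i}^2\le\norm{\sum\phi_i\phi_i^\top}\sum r_i^2$ to both sums.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
We work on the event of Lemma~\ref{lem:subg}. Since $\Lambda\le c\mu$, we have $\alpha\le p/2$. Put
\[
\Delta=w^{(t)}-w^*,\qquad g(x)=\sigma(w^{(t)}\cdot x)-\sigma(w^*\cdot x),\qquad v=\E_N[g(x)x].
\]
\textbf{Step 1: The clean step contracts.} Monotonicity and the Lipschitz bound give $0\le g(x)^2\le g(x)\,\Delta\cdot x$. Therefore $\norm v^2\le2\E_Ng^2\le2v\cdot\Delta$. The set on which \eqref{eq:ident} holds contains at least $pN/2$ clean points, so $v\cdot\Delta\ge\mu p\norm\Delta^2/2$. It follows that
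\[
\norm{\Delta-v/2}^2\le\norm\Delta^2-\tfrac12v\cdot\Delta\le(1-\mu p/4)\norm\Delta^2 .
\]
\textbf{Step 2: The effect of contamination.} Apply Lemma~\ref{lem:step} with $\phi_i=x_i$, $\tau=\norm{I-\Sigma}$ and $\beta_0=C(\eps\log(1/\eps)+\alpha^2)$. We also have $\beta\le\beta_0+\eps B$. Thus $\beta\le C(\min\{\tau,\eps B\}+\alpha+\beta_0)$, and $\sqrt{\beta\beta_0}\le C\Lambda$. The clean residuals $r_i^\circ=\xi_i-g(x_i^\circ)$ satisfy $(\frac1N\sum_A(r_i^\circ)^2)^{1/2}\le\sqrt{\beta_0}(\norm\Delta+\nu)$ for small $A$. Together with $\norm{\E_N\xi x}\le\nu\alpha$, this yields
\[
\Big\|\frac1N\sum_{\HT(r;S)}r_ix_i+v\Big\|\le C\Lambda(\norm\Delta+\nu).
\]
Projection does not increase the distance to $w^*$. For $c$ small enough,
\[
\norm{w^{(t+1)}-w^*}\le(1-\mu p/16)\norm\Delta+C\Lambda\nu .
\]
Summing the geometric series proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:ident}}
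Let $\Delta=w-w^*\ne0$.

(i) By the Paley--Zygmund inequality, one of the two halfspaces $\{\pm\Delta\cdot x\ge\norm{\Sigma^{1/2}\Delta}/2\}$ has probability at least $2p$, where $p=p(L)>0$. Intersect it with $\{|w\cdot x|\le CR,\ |w^*\cdot x|\le CR\}$. By Chebyshev's inequality this removes probability at most $2/C^2\le p$. On the intersection, the left side of \eqref{eq:ident} is at least $\gamma(\Delta\cdot x)^2$.

(ii) Whitening reduces the claim to $\Sigma=I$. Since \eqref{eq:ident} is symmetric in $w$ and $w^*$, assume $\norm w\ge\norm{w^*}$, so that $\norm\Delta\le2\norm w$. Project $x$ onto a plane containing $w$ and $\Delta$. By Paley--Zygmund the projection has length at least $1$ with probability at least $c(L)$. Its angle is uniform and independent of its length. A set of angles of probability at least $1/3$ has cosine at least $1/10$ with $w$ and absolute cosine at least $1/10$ with $\Delta$. So for one choice of sign,
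\[
\{w\cdot x\ge\norm w/10,\ \pm\Delta\cdot x\ge\norm\Delta/10\}
\]
has probability at least $c(L)/6$. On this set $|\sigma(w\cdot x)-\sigma(w^*\cdot x)|\ge\min\{|\Delta\cdot x|,w\cdot x\}\ge\norm\Delta/20$.\qed

\section{Proofs for Networks}\label{app:net}
In this appendix $K$ denotes a factor of the form $\kappa^C$, which may grow from line to line. Since $\kappa\ge2$, it absorbs constants.

\subsection{From Parameters to Functions}
\begin{lemma}\label{lem:lip}
For admissible $\theta,\tilde\theta$ we have $\norm{\Pi_{\ge2\ell}(f_\theta-f_{\tilde\theta})}_2\le K\dist(\theta,\tilde\theta)$.
\end{lemma}
\begin{proof}
The projection removes affine functions, so we may assume that the identity permutation and positive signs attain the distance. Let $\alpha_{jn}$ be the Hermite coefficients of $t\mapsto a_j\sigma(\norm{w_j}t)$, and define $\tilde\alpha_{jn}$ likewise. Parseval's identity, applied to the difference of these functions and to the derivative of the second, gives
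\begin{equation}\label{eq:parseval}
\sum_{n\ge1}(\alpha_{jn}-\tilde\alpha_{jn})^2\le\big(\kappa|a_j-\tilde a_j|+\norm{w_j-\tilde w_j}\big)^2,\qquad\sum_nn\tilde\alpha_{jn}^2\le\kappa^2 .
\end{equation}
The degree-$n$ tensor of $f_\theta-f_{\tilde\theta}$ is
\[
\sum_j(\alpha_{jn}-\tilde\alpha_{jn})u_j^{\otimes n}+\sum_j\tilde\alpha_{jn}(u_j^{\otimes n}-\tilde u_j^{\otimes n}).
\]
By Lemma~\ref{lem:matrix}(a), $\norm{U^{\odot n}}$ and $\norm{\tilde U^{\odot n}}$ are at most $2^\ell\kappa$ for all $n\ge\ell$. So the first sum has squared norm at most $K\sum_j(\alpha_{jn}-\tilde\alpha_{jn})^2$.

For the second sum, let $n\ge2\ell$ and $n'=n-\ell\ge\ell$, and write
\[
u^{\otimes n}-\tilde u^{\otimes n}=u^{\otimes\ell}\otimes(u^{\otimes n'}-\tilde u^{\otimes n'})+(u^{\otimes\ell}-\tilde u^{\otimes\ell})\otimes\tilde u^{\otimes n'}.
\]
After summing over $j$, each piece is a matrix product with $U^{\odot\ell}$ or $\tilde U^{\odot n'}$ as one factor. We apply $\norm{AB^\top}_F\le\norm A\norm B_F$ with that factor as $A$. For vectors that are unit or zero, $\norm{u^{\otimes i}-\tilde u^{\otimes i}}^2\le i\norm{u-\tilde u}^2$, because $1-s^i\le i(1-s)$ on $[-1,1]$. Hence the second sum has squared norm at most $Kn\sum_j\tilde\alpha_{jn}^2\norm{u_j-\tilde u_j}^2$. Sum over $n\ge2\ell$, and use \eqref{eq:parseval} and $\norm{u_j-\tilde u_j}\le2\kappa\norm{w_j-\tilde w_j}$.
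\end{proof}

The iterates depend on the sample and on the adversary, so our concentration bounds must be uniform over networks. The next lemma reduces this to uniformity over halfspaces, among which we count $\emptyset$ and $\R^d$.

\begin{lemma}\label{lem:rep}
Let $\theta,\theta^*$ be admissible, let $g=f_{\theta^*}-f_\theta-q$ with $q$ a polynomial of degree below $2\ell$, and let $\rho=\norm g_2+\dist(\theta,\theta^*)$. Then, pointwise,
\[
g=\int p\,1_H\,d\chi(p,H),
\]
where $\deg p\le m$, $\norm p_2=1$, $H$ is a halfspace, and the signed measure $\chi$ has total mass $|\chi|\le C\kappa\sqrt k\,\rho$.
\end{lemma}
\begin{proof}
Take the right-continuous version $\sigma'(t)=\sigma'(-\infty)+\int1\{t\ge b\}\,d\sigma'(b)$. The identity
\[
\sigma(w\cdot x)-\sigma(w'\cdot x)=\big((w-w')\cdot x\big)\int_0^1\sigma'\big((sw+(1-s)w')\cdot x\big)\,ds
\]
then represents its left side with mass $C\norm{w-w'}$. After matching the neurons optimally, $g=g_0+q_0$, where $\deg q_0<2\ell$ and
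\[
g_0=\sum_ja_j^*\big[\sigma(w_j^*\cdot x)-\sigma(w_j\cdot x)\big]+\sum_j(a_j^*-a_j)\big[\sigma(w_j\cdot x)-\sigma(0)\big].
\]
By Cauchy--Schwarz, $g_0$ has a representation of mass $M\le C\kappa\sqrt k\rho$. In particular $\norm{g_0}_2\le M$, so $\norm{q_0}_2\le M+\rho$. Add $q_0$ as a single atom with $H=\R^d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decode}}
Let $\lambda_j=a_jc_m(\norm{w_j})$, so that $1/K\le|\lambda_j|\le K$. Put $\Delta=\norm{\widehat\cT-\cT(\theta)}_F+\zeta$.

\medskip\noindent\textbf{Step 1: Separate the neurons.} We have $\cT(\theta)=\sum_jz_j^{\otimes4}\otimes b_j$ with $z_j=u_j^{\otimes\ell}$ and $b_j=\lambda_ju_j^{\otimes(m-4\ell)}$. Lemma~\ref{lem:tensor} returns tensors $\widehat\cT_j$. With probability $1-\delta$, after relabeling, the errors $e_j=\norm{\widehat\cT_j-\lambda_ju_j^{\otimes m}}_F$ satisfy $\sum_je_j^2\le K\Delta^2$.

Let $\bar u_j$ be a top left singular vector of the $d\times d^{m-1}$ flattening of $\widehat\cT_j$. Choose the signs in $\theta$ so that $\bar u_j\cdot u_j\ge0$; this does not change $\lambda_ju_j^{\otimes m}$. Lemma~\ref{lem:matrix}(c) gives $\norm{\bar u_j-u_j}\le3e_j/|\lambda_j|$. Hence $\hat\lambda_j=\langle\widehat\cT_j,\bar u_j^{\otimes m}\rangle$ satisfies $|\hat\lambda_j-\lambda_j|\le(1+3\sqrt m)e_j$.

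Let $(\hat a_j,\hat r_j)$ minimize $|ac_m(r)-\hat\lambda_j|$ over $\{\pm1\}\times[1/\kappa,\kappa]$. Then $|\hat a_jc_m(\hat r_j)-\lambda_j|\le Ce_j$. By Property~\ref{p3}, each of $c_m$ and $c_m'$ has constant sign and modulus at least $1/K$ on this interval. Use the bound on $c_m$ if $\hat a_j\ne a_j$, and the bound on $c_m'$ otherwise. In both cases,
\[
|\hat a_j-a_j|+\big|\hat r_j-\norm{w_j}\big|\le Ke_j .
\]
\textbf{Step 2: Restore admissibility.} We claim that $\mathcal C=\{V\in\R^{d\times k}:\norm{V^{\odot\ell}}\le\kappa\}$ is convex. This is clear for $\ell=1$. For even $\ell$, let $V_1,\dots,V_\ell\in\mathcal C$ have Gram matrices $G_1,\dots,G_\ell$. For a unit vector $t$, H\"older's inequality gives
\[
\sum_{i,j}t_it_j\prod_{s=1}^\ell(G_s)_{ij}\le\prod_{s=1}^\ell\Big(\sum_{i,j}|t_i||t_j|(G_s)_{ij}^\ell\Big)^{1/\ell}\le\kappa^2 .
\]
So the columnwise tensor product of $V_1,\dots,V_\ell$ has norm at most $\kappa$. Expanding $(sV+(1-s)V')^{\odot\ell}$ proves the claim.

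The set $\mathcal C$ contains the Frobenius unit ball, lies in the ball of radius $\kappa\sqrt k$, and has an efficient membership test. The ellipsoid method therefore finds $\tilde U\in\mathcal C$ whose Frobenius distance to $\bar U$ is within $\zeta$ of the minimum. Since $U\in\mathcal C$,
\[
\norm{\tilde U-U}_F\le2\norm{\bar U-U}_F+\zeta\le K\Delta .
\]
Declare neuron $j$ absent if $\norm{\tilde u_j}<1/2$. Otherwise output $(\hat a_j,\hat r_j\tilde u_j/\norm{\tilde u_j})$. The columns of $\tilde U^{\odot\ell}$ are thereby multiplied by factors in $[0,2^\ell]$, so the output is admissible. At most $4\norm{\tilde U-U}_F^2$ neurons are absent, and each adds at most $1+\kappa^2$ to the squared distance. For the others, normalizing at most doubles $\norm{\tilde u_j-u_j}$. Thus $\dist(\hat\theta,\theta)\le K\Delta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of Lemma~\ref{lem:gauss}, taken with failure probability $\delta/2$ and $\alpha=\min\{\eps,1/(\kappa^2k)\}$. Each call to $\Decode$ uses fresh randomness, so all $T$ calls succeed with probability at least $1-\delta/2$. Let $\theta^{(0)}$ have all neurons absent, and put
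\[
g_t=f_{\theta^*}-f^{(t)},\qquad\rho_t=\norm{g_t}_2+\dist(\theta^{(t)},\theta^*),\qquad b^*=\E[f_{\theta^*}\Phi].
\]
\textbf{Step 1: Concentration for the current iterate.} Integrate Lemma~\ref{lem:gauss}(a) against the measure $\chi$ of Lemma~\ref{lem:rep}, and then against $\chi\otimes\chi$. This gives
\begin{equation}\label{eq:unif}
\norm{\E_N[g_t\Phi]-\E[g_t\Phi]}\le\alpha|\chi|\le C\sqrt\eps\,\rho_t,\qquad
\E_Ng_t^2\le\E g_t^2+\alpha|\chi|^2\le C\rho_t^2 .
\end{equation}
\textbf{Step 2: The thresholded step.} By Lemma~\ref{lem:gauss}(a,b), Lemma~\ref{lem:step} applies to the features $\Phi(x_i)$ with $\tau=0$ and slack $\eps$. It gives $\beta\le\bar\beta:=C\eps\log^m(1/\eps)$. The clean residuals are $g_t(x_i^\circ)+\xi_i$, and $b^*-\E[f^{(t)}\Phi]=\E[g_t\Phi]$. Using \eqref{eq:unif} and Lemma~\ref{lem:gauss}(c),
\begin{align}
\norm{b^{(t)}-b^*}&\le\norm{\E_N[g_t\Phi]-\E[g_t\Phi]}+\norm{\E_N[\xi\Phi]}+2\sqrt{\bar\beta}\Big(\sqrt{\E_Ng_t^2}+C\nu\sqrt{\eps\log(1/\eps)}\Big)\notag\\
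&\le C\sqrt{\bar\beta}\,\big(\rho_t+\nu\sqrt{\eps\log(1/\eps)}\big).\label{eq:moment}
\end{align}
\textbf{Step 3: Linear convergence.} The degree-$m$ part of $b^*$ is $\cT(\theta^*)$. If the decoder runs with accuracy $\zeta'$, Lemmas~\ref{lem:decode} and~\ref{lem:lip} give
\[
\dist(\theta^{(t+1)},\theta^*)\le K(\norm{b^{(t)}-b^*}+\zeta'),\qquad
\norm{g_{t+1}}_2\le\norm{b^{(t)}-b^*}+K\dist(\theta^{(t+1)},\theta^*).
\]
Combining these with \eqref{eq:moment}, we find one factor $K_0=\kappa^{C_0}$ such that for every $t$,
\[
\rho_{t+1}\le K_0\sqrt{\eps\log^m(1/\eps)}\;\rho_t+K_0\,\nu\eps\log^{(m+1)/2}(1/\eps)+K_0\zeta'.
\]
If $\eps\le\kappa^{-C}$ with $C$ large, the coefficient of $\rho_t$ is at most $1/2$. Take $\zeta'\le\zeta/(4K_0)$. Since $\rho_0\le Ck\kappa$, the choice of $T$ gives
\[
\rho_T\le\zeta+2K_0\nu\eps\log^{(m+1)/2}(1/\eps).
\]
Finally, $d^m$, $k$, $\kappa$ and $\log(1/\delta)$ are all at most $N$, which gives the running time.\qed

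\subsection{Proof of Corollary~\ref{cor:cov}}
We use \cite[Theorem 3.3]{dkklms}: from $d^2\eps^{-2}\mathrm{polylog}(d/\eps)$ samples of $\gN(0,\Sigma)$ corrupted at rate $\eps$, a polynomial-time algorithm finds $\widehat\Sigma$ with
\[
\norm{\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I}_F=O(\eps\log(1/\eps))
\]
with probability $9/10$. The adversary there has a binomial budget. At rate $2\eps$ it can simulate ours except with probability $e^{-c\eps N}\le1/20$.

Pass to the coordinates $\widehat\Sigma^{-1/2}x$. The population law becomes $\gN(0,\Sigma')$ with $\norm{\Sigma'-I}_F\le\eta:=C\eps\log(1/\eps)$. Write $\E'$ for its expectation, and keep $\E$ and $\norm\cdot_q$ for $\gN(0,I)$.

Applying a matrix $A$ with singular values $1\pm C\eta$ to the weights multiplies $U^{\odot\ell}$ by $A^{\otimes\ell}$ on the left and by a diagonal matrix close to $I$ on the right. It therefore preserves regularity and admissibility with $2\kappa$ in place of $\kappa$, and changes $\dist$ by at most a factor $2$. In particular $\widehat\Sigma^{1/2}\theta^*$ is $(\ell,2\kappa)$-regular. We run Algorithm~\ref{alg:net} with parameter $2\kappa$ and filter slack $C\eta$, and map the output back.

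The density ratio of $\gN(0,\Sigma')$ to $\gN(0,I)$ is a product $J=\prod_iJ_i$ of independent mean-one factors, one for each eigenvalue $s_i$ of $\Sigma'$. Differentiating in $s_i$ shows $\norm{J_i-1}_4\le C|s_i-1|$. Hence $\E J_i^4\le1+C(s_i-1)^2$, and all partial products are bounded in $L_4$. Burkholder's inequality for the martingale of partial products gives $\norm{J-1}_4^2\le C\sum_i(s_i-1)^2\le C\eta^2$. By H\"older's inequality and hypercontractivity,
\begin{equation}\label{eq:change}
|\E'[gp]-\E[gp]|\le C\eta\norm g_2\norm p_2\qquad(g\in L_2,\ \deg p\le m).
\end{equation}
In particular the two $L_2$ norms agree on such polynomials up to a factor $1\pm C\eta$.

The event of Lemma~\ref{lem:gauss} is invariant under linear changes of coordinates. It thus holds with $\E'$ and its norm, even though $\widehat\Sigma$ depends on the data. By \eqref{eq:change}, Lemma~\ref{lem:step} applies with slack $C\eta$ and again gives $\beta\le C\eps\log^m(1/\eps)$. The first bound in \eqref{eq:unif} acquires an extra term $C\eta\rho_t\le C\sqrt\eps\rho_t$.

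For the second bound in \eqref{eq:unif} we need to control $\E'g_t^2$. Let $p$ be the projection of $g_t$ onto degrees below $2\ell$ with respect to $\E'$. Lemma~\ref{lem:lip}, applied in the exactly whitened coordinates, gives $\E'(g_t-p)^2\le K\rho_t^2$. By \eqref{eq:change}, $\E'p^2=\E'[g_tp]\le C\rho_t(\E'p^2)^{1/2}$. So $\E'g_t^2\le K\rho_t^2$. Therefore \eqref{eq:moment} holds with $K$ in place of $C$, and Step 3 is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
Let $\mathcal D_\theta$ be the law of a clean pair.

(i) We first show that regular networks with $\TV(\mathcal D_\theta,\mathcal D_{\theta'})\le7\eps$ satisfy $\dist(\theta,\theta')\le K\nu\eps$. Let $g=f_\theta-f_{\theta'}$ and $p=\Pi_{<m+1}g$. Run $\Decode$ on $\cT(\theta)$. With positive probability its guarantee holds for both $\theta$ and $\theta'$. Letting $\zeta\to0$ shows
\[
\dist(\theta,\theta')\le K\norm p_2 .
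\]
Lemma~\ref{lem:lip} then gives $\norm g_2\le K\norm p_2$. Assume $p\ne0$, and let $A=\{|g|\ge\norm p_2/2\}$. Then
\[
\norm p_2^2=\E[gp]\le\tfrac12\norm p_2^2+\norm g_2\norm p_4\Prob(A)^{1/4},
\]
so $\Prob(A)\ge1/K$ by hypercontractivity. Conditioning on $x$,
\[
\TV(\mathcal D_\theta,\mathcal D_{\theta'})\ge c\,\E\min\{1,|g|/\nu\}\ge K^{-1}\min\{1,\norm p_2/\nu\}.
\]
For $\eps\le\kappa^{-C}$ this forces $\norm p_2\le K\nu\eps$, as claimed.

For each sign vector $a$, take a Frobenius $(\nu\eps/\sqrt k)$-net of the regular weight matrices. The union $\mathcal M$ of these nets has at most $2^k(1+2k\kappa/(\nu\eps))^{kd}$ elements. It contains some $\theta_0$ with $\norm{f_{\theta_0}-f_{\theta^*}}_2\le\nu\eps$, and hence $\TV(\mathcal D_{\theta_0},\mathcal D_{\theta^*})\le\eps$.

For each ordered pair in $\mathcal M$, consider the set where the first density exceeds the second. Choose $\hat\theta\in\mathcal M$ to minimize the largest difference between model probability and observed frequency over these sets. By Hoeffding's inequality, with probability $1-\delta$ this difference is at most $3\eps$ for $\theta_0$: the net, the sampling and the adversary each contribute $\eps$. Thus $\TV(\mathcal D_{\hat\theta},\mathcal D_{\theta_0})\le6\eps$, and the claim above applies to $\hat\theta$ and $\theta^*$.

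(ii) Let $\theta$ be a regular network with all weights rescaled to unit length. Let $s=\min\{\nu\eps,1\}$, and obtain $\theta'$ by multiplying $w_1$ by $1+s$. Both networks are regular, and comparing the norms of the weights shows $\dist(\theta,\theta')\ge s$. Also
\[
\TV(\mathcal D_\theta,\mathcal D_{\theta'})\le\frac{s\,\E|w_1\cdot x|}{\nu\sqrt{2\pi}}\le\frac\eps3 .
\]
Couple the two samples optimally, pair by pair. By Markov's inequality they differ in at most $\eps N$ places with probability at least $2/3$. Under $\theta$, the adversary substitutes the coupled sample whenever its budget allows. Under $\theta'$ it does nothing. The two observed samples are then within total variation $1/3$. No output is at distance less than $s/2$ from both networks, so the two failure probabilities sum to at least $2/3$.\qed

\subsection{Proof of Proposition~\ref{prop:act}}
Properties~\ref{p1} and~\ref{p2} are immediate. For Property~\ref{p3} we use $\E[F(Z)h_n(Z)]=\E[F'(Z)h_{n-1}(Z)]/\sqrt n$.

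For $\max\{\gamma t,t\}$ this gives $c_m(r)=r(1-\gamma)h_{m-2}(0)/\sqrt{2\pi m(m-1)}$. Since $m$ is even, this is a non-zero multiple of $r$.

For $\tanh$ we have $\sigma'(t)=\int e^{i\omega t}\varphi(\omega)\,d\omega$ with $\varphi(\omega)=\omega/(2\sinh(\pi\omega/2))$. For odd $n$ it follows that
\[
c_n(r)=\frac{r^n}{\sqrt{n!}}\E\sigma^{(n)}(rZ)=\frac{2(-1)^{(n-1)/2}}{\sqrt{n!}}\int_0^\infty s^{n-1}e^{-s^2/2}\varphi(s/r)\,ds .
\]
The function $\varphi$ is positive and decreasing on $[0,\infty)$, and on $[0,1]$ it satisfies $\varphi\ge c$ and $-\varphi'(\omega)\ge c\omega$. The integrand and its $r$-derivative are thus non-negative. Restricting both to $s\le1/\kappa$ gives the two required lower bounds.

The logistic sigmoid is $(1+\tanh(t/2))/2$, so it inherits these bounds. For the last activation, $c_m(r)$ equals $(1-\gamma)r/\sqrt m$ times the coefficient $c_{m-1}(r)$ of the logistic sigmoid. Both factors increase in modulus, and the bounds follow.\qed

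\section{Probability Theory}\label{app:prob}
We use three standard results. The first two are in \cite{vershynin} and the third is in \cite{tropp}.
\begin{itemize}
\item For sub-Gaussian $x$ with $\Sigma\preceq I$ and $N\ge d+\log(1/\delta)$, with probability $1-\delta$ we have $\norm{\E_Nxx^\top-\Sigma}\le C\sqrt{(d+\log(1/\delta))/N}$.
\item On a class of sets of VC dimension $V$, with probability $1-\delta$ all empirical frequencies are within $C\sqrt{(V+\log(1/\delta))/N}$ of their means.
\item For $n\times n$ matrices $A_i$ and independent standard Gaussian or Rademacher variables $\varsigma_i$,
\begin{equation}\label{eq:tropp}
\Prob\Big\{\Big\|\sum_i\varsigma_iA_i\Big\|\ge t\Big\}\le2ne^{-t^2/(2s^2)},\qquad s^2=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}.
\end{equation}
\end{itemize}

\subsection{Sub-Gaussian Covariates}
\begin{lemma}\label{lem:subg}
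In the setting of Theorem~\ref{thm:one}, let $\alpha=C\sqrt{(d+\log(1/\delta))/N}\le1$ and $\beta_0=C(\eps\log(1/\eps)+\alpha^2)$. With probability $1-\delta$:
\begin{enumerate}
\item[(a)] $\norm{\E_Nxx^\top-\Sigma}\le\alpha$ and $\norm{\E_N\xi x}\le\nu\alpha$;
\item[(b)] $|\E_N1_H-\E1_H|\le\alpha$ for every intersection $H$ of at most five halfspaces;
\item[(c)] $\norm{\sum_Ax_i^\circ x_i^{\circ\top}}\le\beta_0N$ and $\sum_A\xi_i^2\le\nu^2\beta_0N$ for every small $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) and the first half of (a) are the results just quoted. Given the covariates, $\E_N\xi x$ is a centered Gaussian vector with covariance at most $2\nu^2I/N$, which gives the second half.

For a fixed unit vector $v$ and a fixed set $A$, Markov's inequality applied to $\exp(\sum_A(v\cdot x_i^\circ)^2/L^2)$ shows that $\sum_A(v\cdot x_i^\circ)^2\le L^2(|A|+t)$ except with probability $e^{-t}$. Take a union bound over the at most $(e/(4\eps))^{4\eps N}$ small sets and over a $1/4$-net of the sphere of size $9^d$. The same argument in one dimension handles the noise.
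\end{proof}

\subsection{Gaussian Polynomials on Intersections of Halfspaces}
\begin{lemma}\label{lem:gauss}
Let $x\sim\gN(0,I)$, $0<\alpha\le\eps$ and $N\ge Cd^{m+1}\alpha^{-2}\log^{m+1}(N/\delta)$. With probability $1-\delta$, the following hold for all polynomials $p,p'$ of degree at most $m$ and unit $L_2$ norm, all intersections $H$ of two halfspaces, and all small $A$:
\begin{enumerate}
\item[(a)] $|\E_N[pp'1_H]-\E[pp'1_H]|\le\alpha$;
\item[(b)] $\frac1N\sum_Ap(x_i^\circ)^2\le C\eps\log^m(1/\eps)$;
\item[(c)] $|\E_N[\xi p]|\le\nu\eps$ and $\frac1N\sum_A\xi_i^2\le C\nu^2\eps\log(1/\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X=\sup_H\norm{(\E_N-\E)[\Phi\Phi^\top1_H]}$, $Y=\max_i\norm{\Phi(x_i^\circ)}^2$ and $q=\log(N/\delta)$. Hypercontractivity gives $\norm Y_q\le N^{1/q}D(2q)^m\le eD(2q)^m$.

Symmetrize, and condition on the covariates. By Sauer's lemma the sets $H$ cut out at most $(N+1)^{2d+2}$ subsets of the sample. For each subset, the Rademacher series $\sum_i\varsigma_i(\Phi\Phi^\top1_H)(x_i^\circ)$ has $s^2\le YN(1+X)$. By \eqref{eq:tropp} and a union bound, the largest of their norms has conditional $L_q$ norm at most $C\sqrt{dq\,YN(1+X)}$. Cauchy--Schwarz now gives
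\[
\norm X_q\le b\sqrt{1+\norm X_q},\qquad b=C\sqrt{dDq^{m+1}/N}.
\]
Our sample size ensures $b\le\alpha/(2e)$, so $\norm X_q\le2b$. Markov's inequality gives $\Prob\{X>\alpha\}\le e^{-q}=\delta/N$.

(b) Let $t=C\log^m(1/\eps)$. Hypercontractivity with exponent of order $\log(1/\eps)$ gives $\E\min\{p^2,t\}\ge1-\eps$. The sets $\{p^2>s\}$ are unions of two halfspaces in $\R^D$, so they have VC dimension $O(D)$. With probability $1-\delta/4$, all their frequencies are accurate to $\eps$. Integrating over $s\in[0,t]$ yields $\E_N\min\{p^2,t\}\ge1-\eps-\eps t$. Hence $\frac1N\sum_{i\notin A}p(x_i^\circ)^2\ge1-\eps-5\eps t$. Subtract this from the bound $\E_Np^2\le1+\eps$ of part (a).

(c) Given covariates satisfying (a), $\E_N[\xi\Phi]$ is a centered Gaussian vector with covariance at most $2\nu^2I/N$. With probability $1-\delta/4$ its norm is at most $C\nu\sqrt{(D+\log(1/\delta))/N}\le\nu\eps$. The second bound is proved as in Lemma~\ref{lem:subg}(c).
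\end{proof}

\section{Mathematical Tools}\label{app:tools}
Constants in this appendix are absolute. For unit vectors we write $\sin(p,q)=\norm{pp^\top-qq^\top}$. This is the sine of the angle between their lines. It obeys the triangle inequality, and $\min_\pm\norm{p\pm q}\le\sqrt2\sin(p,q)$.

\subsection{Matrix Facts}
\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item[(a)] For $G,H\succeq0$, the eigenvalues of the entrywise product $G\circ H$ lie between $\lambda_{\min}(G)\min_jH_{jj}$ and $\lambda_{\max}(G)\max_jH_{jj}$.
\item[(b)] Let $\psi:\R\to\R$ be odd and $\lambda$-Lipschitz, and let $\psi(A)$ apply $\psi$ to the singular values of $A$. Then $\norm{\psi(A)-\psi(B)}_F\le\lambda\norm{A-B}_F$.
\item[(c)] If $u,v$ are unit vectors and $\norm{A-\lambda uv^\top}\le e$, then any top left singular vector $p$ of $A$ has $\sin(p,u)\le2e/|\lambda|$.
\end{enumerate}
\end{lemma}
\begin{proof}
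(a) Apply the Schur product theorem to $G-\lambda_{\min}(G)I$ and to $\lambda_{\max}(G)I-G$.

(b) For symmetric matrices with eigenpairs $(\alpha_i,a_i)$ and $(\beta_j,b_j)$, the squared left side equals $\sum_{i,j}(\psi(\alpha_i)-\psi(\beta_j))^2(a_i\cdot b_j)^2$, and the claim follows. For general matrices, pass to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$.

(c) The best rank-one approximation of $A$ is within $2e$ of $\lambda uv^\top$. Multiply their difference on the left by $I-pp^\top$.
\end{proof}

\subsection{Orthogonal Tensors}
The clipping and the random start below follow \cite{mss,ss}. We give the whole argument because we need to sum the errors over the components, with no smallness assumption on the perturbation.

\begin{lemma}\label{lem:orth}
Let $q_1,\dots,q_k\in\R^n$ be orthonormal, where $n\ge2$, and let $O=\sum_jq_j^{\otimes4}$. Given $k$ and any $4$-tensor $\widehat O$, a randomized algorithm running in time $\mathrm{poly}(n,\log(1/(\zeta\delta)))$ returns $\hat q_1,\dots,\hat q_k$. With probability $1-\delta$, up to signs and order,
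\[
\sum_j\norm{\hat q_j-q_j}^2\le C(\Delta^2+\zeta^2),\qquad\Delta=\norm{\widehat O-O}_F .
\]
\end{lemma}
\begin{proof}
Clip at $1$ the singular values of the first-mode $n\times n^3$ flattening of $\widehat O$, and then those of the second-mode flattening. Both operations fix $O$, so by Lemma~\ref{lem:matrix}(b) they do not increase the error. The second applies a contraction to mode two, so it preserves the first bound. We keep the name $\widehat O$ for the result. Both flattenings now have norm at most $1$. In particular $|\widehat O(p_1,p_2,p_3,p_4)|\le\prod_i\norm{p_i}$, and $p\mapsto\langle\widehat O,p^{\otimes4}\rangle$ is $4$-Lipschitz on the unit sphere.

Put $E=\widehat O-O$. Let $e_j$ be the sum, over the four modes, of the Frobenius norm of $E$ contracted with $q_j$ in that mode. Bessel's inequality gives $\sum_je_j^2\le16\Delta^2$.

\medskip\noindent\textbf{Step 1: Power iteration.} Let $F(p)$ be $\widehat O(\cdot,p,p,p)$ normalized to unit length, or any unit vector if this is zero. Let $p=sq_j+z$ be a unit vector with $z\perp q_j$ and $\norm z\le1/2$. Then
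\[
\widehat O(\cdot,p,p,p)=s^3q_j+\widehat O(\cdot,z,z,z)+E(\cdot,p^{\otimes3}-z^{\otimes3}).
\]
The middle term has norm at most $\norm z^3$. The last has norm at most $e_j$, since
\[
p^{\otimes3}-z^{\otimes3}=s\,(q_j\otimes p\otimes p+z\otimes q_j\otimes p+z\otimes z\otimes q_j).
\]
Hence $\sin(F(p),q_j)\le(\norm z^3+e_j)/|s|^3\le\frac12\sin(p,q_j)+2e_j$. For every integer $t\ge0$ we conclude that
\begin{equation}\label{eq:power}
\sin(p,q_j)\le1/2\quad\Longrightarrow\quad\sin(F^t(p),q_j)\le2^{-t}+8e_j .
\end{equation}
Indeed, if $e_j\le1/8$ the iterates keep sine at most $1/2$, and otherwise the bound is trivial.

\medskip\noindent\textbf{Step 2: The algorithm.} Let $\eta=1/200$, and let $t$ be the least integer with $2^{-t}\le\min\{\zeta/\sqrt k,\eta/200\}$. In each trial, draw a standard Gaussian $G\in\R^n\otimes\R^n$. Let $p_0$ be a top left singular vector of $\widehat O(\cdot,\cdot,G)$, and let $p=F^t(p_0)$. Accept $p$ if
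\[
\sin(p,p_0)\le1/4,\qquad\langle\widehat O,p^{\otimes4}\rangle\ge1-\eta,\qquad\norm{\Gamma p}\le\eta,
\]
where $\Gamma$ projects onto the span of the vectors accepted so far. Stop after $k$ acceptances or $\lceil n^C\log(k/\delta)\rceil$ trials. Return the accepted vectors, padded with zeros.

\medskip\noindent\textbf{Step 3: Few accepted vectors are wrong.} Let $p_1,p_2,\dots$ be the accepted vectors and $\bar p_1,\bar p_2,\dots$ their Gram--Schmidt orthonormalization. Then $\sin(p_i,\bar p_i)\le\eta$ and $\norm{p_i-\bar p_i}\le2\eta$, so $\langle\widehat O,\bar p_i^{\otimes4}\rangle\ge1-9\eta$. Call $i$ \emph{spurious} if $|\langle E,\bar p_i^{\otimes4}\rangle|>\eta$. By Bessel's inequality, the number $n_0$ of spurious indices is at most $\Delta^2/\eta^2$.

For any other $i$ we have $\max_j(\bar p_i\cdot q_j)^2\ge\sum_j(\bar p_i\cdot q_j)^4\ge1-10\eta$. Match $i$ to the maximizer $j(i)$. Orthonormality makes this matching injective. Since $\sin(p_i,q_{j(i)})\le\sqrt{10\eta}+\eta\le1/4$, the first test shows that the starting vector of this trial satisfied the hypothesis of \eqref{eq:power}. Therefore
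\[
\Xi:=\sum_{i\text{ not spurious}}\sin^2(p_i,q_{j(i)})\le C(\Delta^2+\zeta^2).
\]
\textbf{Step 4: Few components are missed.} Call $j$ \emph{good} if $e_j\le\eta/200$. All but $C\Delta^2$ indices are good. Fix a good $j$, and write $G=\varsigma\,q_j\otimes q_j+G'$, where $\varsigma\sim\gN(0,1)$ is independent of $G'$. The two flattening bounds show that $\widehat O(\cdot,\cdot,G')$ is a Gaussian series with $s^2\le1$. By \eqref{eq:tropp}, its norm is at most $b=\sqrt{2\log(4n)}$ with probability at least $1/2$. Independently, $\varsigma\ge11b$ with probability at least $n^{-C}$. On both events,
\[
\norm{\varsigma^{-1}\widehat O(\cdot,\cdot,G)-q_jq_j^\top}\le e_j+1/11\le1/10,
\]
and Lemma~\ref{lem:matrix}(c) gives $\sin(p_0,q_j)\le1/5$. With probability $1-\delta$, the full sequence of trials contains such a trial for every good $j$.

In such a trial, \eqref{eq:power} gives $\min_\pm\norm{p\pm q_j}\le\eta/10$, so the first two tests are passed. Either $p$ is accepted or $\norm{\Gamma p}>\eta$. Suppose the algorithm accepts fewer than $k$ vectors, so that it runs all trials. Then the final projection has $\norm{\Gamma q_j}\ge\eta/2$ for every good $j$. Let $\mathcal J$ be the set of matched indices. Since $\norm{\Gamma q_{j(i)}}^2\ge1-\sin^2(p_i,q_{j(i)})$,
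\[
\sum_{j\notin\mathcal J}\norm{\Gamma q_j}^2\le\mathrm{tr}\,\Gamma-\sum_{j\in\mathcal J}\norm{\Gamma q_j}^2\le(|\mathcal J|+n_0)-(|\mathcal J|-\Xi)=n_0+\Xi .
\]
So at most $C(\Delta^2+\zeta^2)$ indices are unmatched. If instead $k$ vectors are accepted, exactly $n_0$ indices are unmatched. Matched indices contribute at most $2\Xi$ to the squared error, and each unmatched index contributes at most $4$.
\end{proof}

\subsection{Well-Conditioned Tensors}
We reduce to the orthogonal case by computing a whitening matrix from the tensor itself. A partial trace could amplify the error by a dimension factor, so we use only matrix products and functions of singular values.

\begin{lemma}\label{lem:tensor}
Let $\kappa\ge2$ and $\cT=\sum_{j\le k}z_j^{\otimes4}\otimes b_j$. Suppose that the $z_j\in\R^n$, $n\ge2$, are linearly independent unit vectors whose matrix has singular values in $[1/\kappa,\kappa]$, and that $b_j\in\R^{n'}$ with $\norm{b_j}\in[1/\kappa,\kappa]$. Given $k$, $\kappa$ and any $\widehat\cT$, a randomized algorithm running in time $\mathrm{poly}(n,n',\log(\kappa/(\zeta\delta)))$ returns $\widehat\cT_1,\dots,\widehat\cT_k$. With probability $1-\delta$, after relabeling,
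\[
\sum_j\norm{\widehat\cT_j-z_j^{\otimes4}\otimes b_j}_F^2\le\kappa^C\Delta^2,\qquad\Delta=\norm{\widehat\cT-\cT}_F+\zeta .
\]
\end{lemma}
\begin{proof}
Call an array \emph{available} if we can compute it to Frobenius error $\kappa^C\Delta$. The tensor $\cT$ is available. We apply the following rules a bounded number of times.
\begin{enumerate}
\item[(R1)] Any rearrangement of an available array is available.
\item[(R2)] If $A,B$ are available and have spectral norm at most $\kappa^C$, then $AB$ is available. To see this, clip the singular values of $\widehat A$ at $\kappa^C$ and use $\norm{\widehat A\widehat B-AB}_F\le\norm{\widehat A}\norm{\widehat B-B}_F+\norm{\widehat A-A}_F\norm B$.
\item[(R3)] If $A$ is available and its non-zero singular values lie in $[\kappa^{-C},\kappa^C]$, then its pseudoinverse $A^+$ is available. If also $A\succeq0$, then $A^{1/2}$ and $A^{-1/2}:=(A^+)^{1/2}$ are available. This follows from Lemma~\ref{lem:matrix}(b), with an odd Lipschitz function that agrees with $s^{-1}$ or $s^{\pm1/2}$ on that interval.
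\end{enumerate}
Call a family $\alpha=(\alpha_j)_{j\le k}$ \emph{tame} if its matrix has $k$ singular values in $[\kappa^{-C},\kappa^C]$. Its dual family $\alpha^\vee$, which lies in the same span and satisfies $\alpha_i^\vee\cdot\alpha_j=1\{i=j\}$, is then tame too. Write $\alpha\beta$ for the family $(\alpha_j\otimes\beta_j)_j$. By Lemma~\ref{lem:matrix}(a), it is tame if $\alpha$ is tame and all $\norm{\beta_j}\in[\kappa^{-C},\kappa^C]$.

Write $[\alpha|\beta]=\sum_j\alpha_j\beta_j^\top$. For tame $\alpha,\beta$, this matrix meets the spectral conditions of (R2) and (R3), and $[\alpha|\beta]^+=[\beta^\vee|\alpha^\vee]$. Every bracket below has tame sides.

\medskip\noindent\textbf{Step 1: Whitening.} Put $v=z^\vee$ and $t=(zz)^\vee$. The matrices $[zz|zzb]$, $[zb|zzz]$ and $[zzz|zb]$ are rearrangements of $\cT$. We compute in turn
\begin{align*}
[zz|zzb]\,[zz|zzb]^+&=[zz|t], &&\text{which rearranges to }[zt|z];\\
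[zb|zzz]\,[zt|z]&=[zb|z];\\
[zzz|zb]\,([zb|z]^+)^\top&=[zzz|v], &&\text{which rearranges to }[z|vzz];\\
[z|vzz]\,[zt|z]&=[z|z]=:M .
\end{align*}
The second and fourth identities use $\langle z_j\otimes z_j,t_i\rangle=1\{i=j\}$ and $z_j\cdot z_j=v_j\cdot z_j=1$. Thus $M$ and $M^{\pm1/2}$ are available.

The vectors $q_j=M^{-1/2}z_j$ are orthonormal. Since $v_j=M^+z_j$, we also have $q_j=M^{1/2}v_j$. Starting from $[zzz|v]$, apply $M^{-1/2}$ to each $z$-mode and $M^{1/2}$ to the $v$-mode, one mode at a time. By (R1) and (R2), $\sum_jq_j^{\otimes4}$ is available.

\medskip\noindent\textbf{Step 2: The summands.} By Lemma~\ref{lem:orth}, with probability $1-\delta$ the matrix $W$ with columns $q_j$ is available, after relabeling and changing the signs of some $z_j$. These sign changes affect neither the summands of $\cT$ nor $M$. By (R2), the matrices $M^{1/2}W$ and $[zzzb|z]M^{-1/2}W$ are available. Their columns are $z_j$ and $y_j:=z_j^{\otimes3}\otimes b_j$, respectively.

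Project each estimate $\hat z_j$ onto the unit ball, and return $\widehat\cT_j=\hat z_j\otimes\hat y_j$. Its error is at most $\norm{\hat y_j-y_j}+\kappa\norm{\hat z_j-z_j}$. Squaring and summing over $j$ proves the lemma.
\end{proof}

\end{document}
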